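\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{experiment}{Experiment}
\newtheorem{algo}{Algorithm}
\newtheorem{adversary}{Adversary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Adv}{\mathsf{Adv}^{\mathsf M}}
\newcommand{\AdvA}{\mathsf{Adv}^{\mathsf A}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Lossless Synthetic Data and Membership Inference:\\
A Zero--One Law for Smooth and Orthosymmetric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning algorithm can reveal who was in its training set without overfitting, and a subverted algorithm can do so on purpose. One defense would cover all algorithms at once: replace the $n$ training records by $n$ synthetic records that have nearly the same joint distribution but hide the originals. We ask when this is possible, assuming that the unknown distribution belongs to a known model.

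For two broad families of models, the answer is all or nothing. Suppose first that the log-density lies in a H\"older ball of smoothness $s$ on $[0,1]^d$. If $s>d/2$, the total variation error of the whole synthetic dataset and the advantage of every membership adversary can both tend to zero. If $s\le d/2$, vanishing error forces the advantage to tend to one. Suppose next that the log-density has coefficients in an $\ell_1$-bounded solid orthosymmetric set, in a flat orthonormal system such as the Fourier or Walsh basis. Then both quantities can vanish exactly when $k$ fixed coefficients approximate the model to error $o(k^{-1/2})$. Otherwise, vanishing error forces the advantage to one along a subsequence.

For H\"older models we also determine the optimal advantage up to constants, for $m$ synthetic records made from any $N\ge m$ real ones and every sufficiently small error. The threshold $d/2$ also governs inference of a binary attribute with H\"older log-odds. The results are information-theoretic, and they concern average-case advantage rather than differential privacy.
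\end{abstract}

\section{Introduction}

Yeom, Giacomelli, Fredrikson, and Jha~\cite{YGFJ} showed that overfitting gives an attacker an advantage in membership inference. They also showed that controlling overfitting does not remove the risk. Under mild assumptions, a stable learner can be replaced by one that predicts almost identically and discloses its training set to a colluding adversary. They left open how such attacks can be mitigated.

Their construction adds leakage to an algorithm while preserving its statistical behavior. This paper studies the reverse operation. \emph{When can leakage be removed from every algorithm, with no additional data and no change in statistical behavior?}

It is necessary and sufficient to do this for the algorithm that outputs its input. We therefore look for a \emph{sanitizer}: a map that turns $n$ independent records from an unknown distribution $D$ into a dataset whose law is close to $D^n$ in total variation. Every estimator, test, and training procedure then behaves on the synthetic data almost as it would on real data. If the synthetic data also hides membership, then so does every algorithm that sees only this data, including a malicious one.

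The usual defenses do not meet this standard. Subsampling discards most of the records. Sampling $n$ records from a fitted density would require Hellinger error $o(n^{-1/2})$, which is unattainable even in a regular one-parameter model. We show that the standard can nevertheless be met in many infinite-dimensional models, and for two broad families we find exactly where this stops.

\paragraph{Membership inference}
We first give a defense and an attack for general models. The defense applies when the log-densities are bounded and have bounded approximations, with error $o(k^{-1/2})$, in $k$-dimensional spaces (Theorem~\ref{thm:defense}). The attack applies when the model contains perturbations of size about $n^{-1/2}$ in many more than $n$ well-spread directions (Theorem~\ref{thm:attack}).

These conditions meet, with no logarithmic gap, for $\ell_1$-bounded solid orthosymmetric models in flat orthonormal systems (Theorem~\ref{thm:solid}) and for H\"older models (Theorem~\ref{thm:holder}). \emph{In each such model, either membership can be hidden at no asymptotic statistical cost, or every sequence of sanitizers with vanishing error has advantage approaching one}, at least along a subsequence.

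For H\"older models the boundary is $s=d/2$. We also show that the best advantage for $m$ synthetic records made from $N\ge m$ real ones, with a sufficiently small error $\delta$, is of order
\[
\frac{\min\{m,\sqrt{mk}\}}{N},\qquad k=(\sqrt m/\delta)^{d/s}
\]
(Theorem~\ref{thm:rate}). \emph{Thus, already for Lipschitz log-densities in the plane, no sanitizer with small error improves by more than a constant factor on publishing $m$ of the real records.}

\paragraph{Attribute inference}
We next consider a binary sensitive attribute whose log-odds is a H\"older function of $d$ features with an arbitrary distribution. If $s>d/2$, a sanitizer with vanishing error can prevent any asymptotic improvement over the best guess based on the population. If $s\le d/2$, every such sanitizer reveals almost all of the sensitive values, on a distribution under which they are independent fair coins (Theorem~\ref{thm:attribute}).

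\paragraph{Connection between membership and attribute inference}
Yeom et al.\ asked how the two attacks relate when attribute advantage is measured against the best population guess. In the preceding model with $s>d/2$, every sanitizer with vanishing error has membership advantage tending to one, while its attribute advantage can tend to zero (Theorem~\ref{thm:separation}).

\paragraph{Summary}
In the models that we characterize, unavoidable leakage depends on how many fixed directions are needed to describe the model to accuracy $n^{-1/2}$. This number can be far larger than the number of parameters a good estimator fits. As a result, some models can be learned at nearly the parametric rate and still cannot be sanitized. We do not obtain a necessary and sufficient condition for arbitrary models, and we make no claim that our sanitizers are computationally efficient.

\section{Background}

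\subsection{Notation and preliminaries}

Records lie in a standard Borel space $Z$, and a \emph{model} $\cP$ is a set of distributions on $Z$. We write $\TV$ for total variation distance. Norms and inner products of functions refer to a reference probability measure $\mu$. The positive constants $c,C$ may change from line to line. They depend only on fixed parameters of the model, never on a sample size or an error tolerance.

For $s>0$, put $\ell=\lceil s\rceil-1$. The H\"older ball $\cF_{s,d,B}$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $\ell$ are bounded by $B$ and whose derivatives of order $\ell$ are $(s-\ell)$-H\"older with constant $B$. The \emph{H\"older model} $\cP_{s,d,B}$ consists of the densities proportional to $e^f$, $f\in\cF_{s,d,B}$. If $[0,1]^d$ is divided into $K^d$ congruent cubes, Taylor's theorem approximates each such $f$ uniformly, within $CK^{-s}$, by a function that is a polynomial of degree at most $\ell$ on each cube.

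We use two elementary expansions.

\begin{lemma}\label{lem:expand}
\begin{enumerate}
\item[(a)] If $\int f\,d\mu=0$ and $n\|f\|_2^2\le1$, then
\[
\prod_{i=1}^n(1+f(z_i))=1+\sum_{i=1}^nf(z_i)+\rho,
\qquad \|\rho\|_{L_2(\mu^n)}\le n\|f\|_2^2 .
\]
\item[(b)] If $\int u\,d\mu=0$, $|u|\le B$, and $f=e^u/\int e^u\,d\mu-1$, then
$\|f-u\|_2\le C\|u\|_4^2$ and $\|f\|_2\le C\|u\|_2$, where $C$ depends only on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The products $\prod_{i\in I}f(z_i)$, for $I\subseteq[n]$, are orthogonal. With $x=n\|f\|_2^2$, this gives $\|\rho\|^2\le e^x-1-x\le x^2$.

For (b), write $e^u=1+u+r$, where $0\le r\le e^Bu^2/2$. Then
\[
f-u=\frac{r-(1+u)\int r\,d\mu}{1+\int r\,d\mu}.
\]
The first bound follows from $\|u\|_2\le\|u\|_4$, and the second from $\|u\|_4^2\le B\|u\|_2$.
\end{proof}

\subsection{Sanitizers and statistical loss}

\begin{definition}[Sanitizer]
A \emph{sanitizer} is a randomized map $M:Z^N\to Z^m$. Its \emph{loss} on $\cP$ is
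\[
\sup_{D\in\cP}\TV\bigl(\text{law of }M(S),\,D^m\bigr),\qquad S\sim D^N .
\]
The map may depend on $\cP$ but not on $D$. Unless we say otherwise, $m=N=n$. A sequence $(M_n)$ is \emph{lossless} if its loss tends to zero.
\end{definition}

This is Le Cam's notion of approximate sufficiency~\cite{LeCam}. If $M$ has loss $\delta$, running any algorithm on $M(S)$ in place of $S$ changes its output law by at most $\delta$. Our lower bounds also apply to a release of any other form, such as a trained model, from which synthetic data of small loss can be generated. The adversary can generate that data itself.

\section{Membership Inference Attacks}

We use the membership experiment of Yeom et al.~\cite{YGFJ}.

\begin{experiment}[Membership experiment]
\begin{enumerate}
\item Draw $S\sim D^N$ and compute $\widetilde S=M(S)$.
\item Toss a fair coin. On heads, let $z$ be a uniformly chosen entry of $S$. On tails, draw $z\sim D$ independently.
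\item The adversary receives $\widetilde S$, $z$, and $D$, and either accepts or rejects.
\end{enumerate}
\end{experiment}

\begin{definition}[Membership advantage]
The \emph{membership advantage} $\Adv(M,D)$ is the supremum, over all adversaries, of
$\Pr[\text{accept}\mid\text{heads}]-\Pr[\text{accept}\mid\text{tails}]$.
\end{definition}

Equivalently, it is the total variation distance between the two laws of $(\widetilde S,z)$. Further processing of $\widetilde S$ cannot increase it. Upper bounds therefore apply to the colluding training algorithms of~\cite{YGFJ}, provided that they receive only $\widetilde S$.

\subsection{A defense from noisy sufficient statistics}

Our defense computes approximately sufficient statistics, perturbs them, and draws a new dataset consistent with the result. The coarse statistics are kept with high precision. The fine statistics are much more numerous, and they are kept with less precision.

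For use in Section~\ref{sect:attribute}, we allow the records to have different base measures $\mu_1,\dots,\mu_n$, and we set $\mu=\frac1n\sum_i\mu_i$. Let $\mu_i^f$ be the distribution proportional to $e^f\mu_i$, and let $Q_f=\bigotimes_i\mu_i^f$. The i.i.d.\ setting is the case $\mu_i=\mu$.

\begin{definition}[Approximation rate]
A class $\cF$ has \emph{approximation rate $(w_k)$ with bound $B$} if its members are bounded by $B$ and, for each $k\ge1$, there is a space $V_k$ of bounded functions, of dimension at most $k$, with the following property. For every $f\in\cF$, some $h\in V_k$ satisfies $|h|\le B$ and $\|f-h\|_2\le w_k$.
\end{definition}

\begin{algo}[Noisy resampling]\label{alg:noisy}
Fix $k=2^J\le n$ and $\sigma\in(0,1]$. Let $U_0=V_1$, and let $U_j=V_{2^j}+V_{2^{j-1}}$ for $1\le j\le J$. Choose an $L_2(\mu)$-orthonormal basis $\mathcal E_j$ of each $U_j$, and put $a_j=2^{J-j}2^{-j/2}/\sigma$.
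\begin{enumerate}
\item Compute the vector $T(S)$ with coordinates $a_j\sum_i e(z_i)$, for $0\le j\le J$ and $e\in\mathcal E_j$.
\item Set $W=T(S)+G$, where $G$ is a standard Gaussian vector.
\item Output $\widetilde S$ with density proportional to $\exp(-\|W-T(\widetilde S)\|^2/2)$ with respect to $Q_0$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:defense}
Suppose that $\cF$ has approximation rate $w_k\le B/\sqrt k$ with bound $B$. For every $f\in\cF$ and $S\sim Q_f$, Algorithm~\ref{alg:noisy} satisfies
\begin{align}
\TV(\text{law of }\widetilde S,\,Q_f)&\le C(\sqrt n\,w_k+\sigma),\label{eq:loss}\\
\frac1n\sum_{i=1}^n\TV\bigl((\widetilde S,z_i),(\widetilde S,z_i')\bigr)
&\le C\sqrt{\frac kn\log\frac{en}{k\sigma^2}},\label{eq:leak}
\end{align}
where $z_i'\sim\mu_i^f$ is independent of everything else and $C$ depends only on $B$. In the i.i.d.\ setting, \eqref{eq:leak} bounds the membership advantage. If $\sqrt k\,w_k\to0$, the parameters can be chosen so that both bounds tend to zero as $n\to\infty$.
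\end{theorem}

\begin{proof}
Let $h_j\in V_{2^j}$ approximate $f$, and put $u_0=h_0$ and $u_j=h_j-h_{j-1}$. Then $u_j\in U_j$ and $\|u_j\|_2\le3B2^{-j/2}$. The vector $\theta$ with coordinates $\langle u_j,e\rangle/a_j$ satisfies
\[
\langle\theta,T(S)\rangle=\sum_i h_J(z_i)\quad\text{almost surely},
\qquad
\|\theta\|^2\le9B^2\sigma^2\sum_{j=0}^J4^{j-J}\le12B^2\sigma^2 .
\]

Suppose first that $S\sim Q_{h_J}$, and consider $W'=T(S)+G+\theta$. With respect to $Q_0$ and Lebesgue measure, the density of $(S,W')$ is proportional to
\[
e^{\langle\theta,T(S)\rangle}e^{-\|W'-T(S)-\theta\|^2/2}
\ \propto\
e^{\langle\theta,W'\rangle}e^{-\|W'-T(S)\|^2/2}.
\]
Step 3, applied to $W'$, therefore samples from the conditional law of $S$ given $W'$, and its output has law exactly $Q_{h_J}$. Using $W$ instead changes this law by at most $\TV(G,G+\theta)\le\|\theta\|/2\le2B\sigma$.

Along the segment from $f$ to $h_J$, every tilt of $\mu_i$ has density at most $e^{2B}$. Taylor's theorem for the log-normalizer gives
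\[
\mathrm{KL}(\mu_i^f\,\|\,\mu_i^{h_J})\le\tfrac12e^{2B}\int(f-h_J)^2\,d\mu_i .
\]
Summing over $i$ and applying Pinsker's inequality, we get $\TV(Q_f,Q_{h_J})\le e^B\sqrt n\,w_k/2$. This error is incurred once in the input law and once in the target law, which proves \eqref{eq:loss}.

Under $Q_f$, each coordinate of $T$ at level $j$ has variance at most
$e^{2B}na_j^2=e^{2B}8^{J-j}n/(k\sigma^2)$, and there are at most $2^{j+1}$ such coordinates. A Gaussian maximizes entropy for a given variance, so the mutual information satisfies
\[
I(W;S)\le\sum_{j=0}^J2^j\log\Bigl(1+\frac{e^{2B}8^{J-j}n}{k\sigma^2}\Bigr)
\le Ck\log\frac{en}{k\sigma^2}.
\]
Because the records are independent, $\sum_iI(\widetilde S;z_i)\le I(\widetilde S;S)\le I(W;S)$. Pinsker's and Jensen's inequalities now give \eqref{eq:leak}.

For the last assertion, take $\sigma=\gamma$ and let $k$ be a power of two in $(\gamma n/2,\gamma n]$. For fixed $\gamma\in(0,1)$ we have $\sqrt n\,w_k\to0$, and the bound in \eqref{eq:leak} is at most $C\sqrt{\gamma\log(2e/\gamma^3)}$. Let $\gamma$ tend to zero sufficiently slowly.
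\end{proof}

\subsection{An attack on sanitizers with small loss}

If the model allows a perturbation in direction $\phi$, a sanitizer with small loss must nearly preserve the realized value of $\sum_i\phi(z_i)$, including its sampling noise. Once this holds in many more than $n$ directions, the sums identify the records.

Let $\phi$ be a random function that takes finitely many values, each with $\int\phi\,d\mu=0$ and $\|\phi\|_2=1$. Write
\[
X_\phi(S)=\frac1{\sqrt n}\sum_i\phi(z_i),\qquad \kappa(z)=\E_\phi\,\phi(z)^2 .
\]

\begin{adversary}[Clipped correlation]\label{adv:corr}
Fix $t,a\in(0,1]$, and let $g$ clip its argument to $[-t^{-1/2},t^{-1/2}]$. On input $\widetilde S$ and $z$:
\begin{enumerate}
\item Compute $Y_\phi=g(X_\phi(\widetilde S))$ for each value of $\phi$.
\item Accept if the score $\sqrt n\,\E_\phi[Y_\phi\,\phi(z)]$ is at least $a/2$.
\end{enumerate}
\end{adversary}

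The adversary needs no knowledge of how the sanitizer works.

\begin{theorem}\label{thm:attack}
Let $\mu\in\cP$, $\Lambda\ge1$, $0<t\le1/\Lambda$, and $\lambda\le1/n$. Suppose that:
\begin{enumerate}
\item[(i)] $\E_\phi\|\phi\|_4^4\le\Lambda$, and $\E_\phi\langle\phi,h\rangle^2\le\lambda\|h\|_2^2$ for every $h\in L_2(\mu)$;
\item[(ii)] for each $\phi$, the model contains a distribution with $\mu$-density $1+f_\phi$, where
\[
\|f_\phi\|_2\le\frac{\Lambda t}{\sqrt n},\qquad
\E_\phi\Bigl\|f_\phi-\frac{t\phi}{\sqrt n}\Bigr\|_2\le\frac{\Lambda t^2}{\sqrt n}.
\]
\end{enumerate}
Against every sanitizer with loss at most $t^3$, Adversary~\ref{adv:corr} has advantage at least
\[
\mu\{\kappa\ge a\}-\frac{C}{a^2}\bigl(t^{1/4}+n\lambda\bigr)
\]
on the distribution $\mu$. Here $C$ depends only on $\Lambda$.
\end{theorem}

\begin{proof}
Throughout, $S\sim\mu^n$. Put $\delta=t^3$ and $R=t^{-1/2}$.

\emph{The sanitizer preserves the sums.} Fix $\phi$, and write $X=X_\phi(S)$, $Y=Y_\phi$, and $H(S)=\E[Y\mid S]$. We have $\E X^2=1$, and the loss bound at $\mu$ gives
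\begin{equation}\label{eq:Y}
\E H^2\le\E Y^2\le1+\delta R^2\le2 .
\end{equation}
By Lemma~\ref{lem:expand}(a) and assumption (ii), the likelihood ratio $L=\prod_i(1+f_\phi(z_i))$ can be written as
\[
L=1+tX+\rho_\phi,\qquad \E_\phi\|\rho_\phi\|\le(\Lambda+\Lambda^2)t^2,
\]
where the norm is that of $L_2(\mu^n)$. The loss bound, applied at the perturbed distribution and at $\mu$, gives
\[
\bigl|\E[(L-1)(H-g(X))]\bigr|\le4R\delta .
\]
Since $\|H-g(X)\|\le3$, it follows that
$\E[X(g(X)-H)]\le(4R\delta+3\|\rho_\phi\|)/t$. Moreover,
\[
1-\E[Xg(X)]\le\E X^4/R^2\le(3+\|\phi\|_4^4)\,t .
\]
Combining these bounds with \eqref{eq:Y},
\[
\E(Y-X)^2=\E Y^2-2\E[XH]+1
\le t^2+2(3+\|\phi\|_4^4)t+8t^{3/2}+6\|\rho_\phi\|/t .
\]
Now regard $X=(X_\phi(S))$ and $Y=(Y_\phi)$ as vectors in the space with inner product $\langle x,y\rangle=\E_\phi x_\phi y_\phi$. Averaging the last display over $\phi$ gives
\begin{equation}\label{eq:close}
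\E\|Y-X\|^2\le Ct .
\end{equation}

\emph{Non-members are rejected.} Let $\Phi(z)=(\phi(z))_\phi$, so that the score is $\sqrt n\langle Y,\Phi(z)\rangle$. The vector $\Phi(z)$ has mean zero, and $\E\|\Phi(z)\|^2=1$. An operator and its adjoint have the same norm, so assumption (i) implies
\begin{equation}\label{eq:cov}
\int\langle u,\Phi(z)\rangle^2\,d\mu(z)\le\lambda\|u\|^2\quad\text{for every }u .
\end{equation}
By \eqref{eq:Y} and Chebyshev's inequality, an independent record is accepted with probability at most $8n\lambda/a^2$.

\emph{Members are accepted.} The score of $z_i$ equals
\[
\kappa(z_i)+\sum_{j\ne i}\langle\Phi(z_j),\Phi(z_i)\rangle
+\sqrt n\,\langle Y-X,\Phi(z_i)\rangle .
\]
By \eqref{eq:cov}, the middle term has second moment at most $n\lambda$. Its absolute value exceeds $a/4$ with probability at most $16n\lambda/a^2$.

The average over $i$ of the absolute value of the last term is at most $\|Y-X\|\,\Gamma$, where
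\[
\Gamma=\frac1{\sqrt n}\sup_{\|u\|\le1}\sum_i|\langle u,\Phi(z_i)\rangle| .
\]
For any class of functions $h$ and independent uniform signs $\epsilon_i$, the symmetrization and contraction inequalities~\cite{LT} give
\[
\E\sup_h\sum_i\bigl(|h(z_i)|-\E|h|\bigr)\le2\,\E\sup_h\sum_i\epsilon_ih(z_i).
\]
Consequently,
\[
\E\Gamma\le\sqrt{n\lambda}+\frac2{\sqrt n}\,\E\Bigl\|\sum_i\epsilon_i\Phi(z_i)\Bigr\|\le3 .
\]
The fraction of records whose last term exceeds $a/4$ in absolute value is at most
\[
\min\{1,\,4\|Y-X\|\Gamma/a\}\le2\sqrt{\|Y-X\|\Gamma/a}.
\]
By Cauchy--Schwarz and \eqref{eq:close}, its expectation is at most $Ct^{1/4}/\sqrt a$. A member is accepted whenever $\kappa(z_i)\ge a$ and both error terms have absolute value at most $a/4$. Subtracting the false positive rate proves the theorem.
\end{proof}

\subsection{A zero--one law}

Call an orthonormal system $(\phi_j)_{j\ge1}$ of mean-zero functions \emph{flat} if
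\[
b:=\sup_j\|\phi_j\|_\infty<\infty
\qquad\text{and}\qquad
\lim_{a\to0}\ \sup_j\mu\{\phi_j^2<a\}=0 .
\]
Examples are the nonconstant trigonometric functions on $[0,1]^d$ and the nonconstant parity (Walsh) functions of binary attributes.

A nonempty set $\Theta$ of sequences is \emph{solid orthosymmetric}~\cite{DLM} if $\theta\in\Theta$ and $|\theta'_j|\le|\theta_j|$ for all $j$ imply $\theta'\in\Theta$. Convexity is not required, so sparsity constraints are allowed. Define
\[
r_k(\Theta)=\inf_{|T|\le k}\ \sup_{\theta\in\Theta}\Bigl(\sum_{j\notin T}\theta_j^2\Bigr)^{1/2}.
\]

\begin{theorem}\label{thm:solid}
Let $(\phi_j)$ be flat, and let $\Theta$ be a solid orthosymmetric set that is bounded in $\ell_1$. Let $\cP$ consist of the distributions proportional to $\exp(\sum_j\theta_j\phi_j)\,\mu$, for $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] If $\sqrt k\,r_k(\Theta)\to0$, some lossless sequence of sanitizers has $\sup_{D\in\cP}\Adv(M_n,D)\to0$.
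\item[(b)] Otherwise, every lossless sequence of sanitizers has $\limsup_n\Adv(M_n,\mu)=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), choose a set $T_k$ that attains $r_k$ within $1/k$, and let $V_k$ be the span of $\{\phi_j:j\in T_k\}$. Truncating a series to $T_k$ preserves its $\ell_1$ bound, so the approximations are uniformly bounded. Theorem~\ref{thm:defense} applies with $w_k=r_k+1/k$ and a sufficiently large $B$.

For (b), there is $c_0>0$ such that $r_k>c_0/\sqrt k$ for infinitely many $k$. Fix $\gamma\in(0,1/2)$ and $0<t\le c_0\sqrt\gamma/2$. For such a $k$, set $n=\lfloor\gamma k\rfloor$ and $\tau=t/\sqrt n$. When $k$ is large, $\tau<r_k$. By solidity, for every set $T$ of at most $k$ indices there is then a finitely supported $\theta\in\Theta$ that vanishes on $T$ and has $\|\theta\|_2=\tau$.

Choose such vectors $\theta^1,\dots,\theta^k$ one at a time. Define the current \emph{load} of index $j$ to be $\sum_i(\theta^i_j/\tau)^2$, summed over the vectors already chosen. Require the next vector to vanish on all indices of load at least one. This is possible because the total load is at most $k$. At the end, every load is at most two.

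Let $I$ be uniform on $[k]$, let $\epsilon_j$ be independent uniform signs, and set
\[
\phi=\tau^{-1}\sum_j\epsilon_j\theta^I_j\phi_j .
\]
The covariance of $\phi$ is diagonal in the system $(\phi_j)$. Its entries $x_j$ sum to one and are at most $2/k$. Also $\E_\phi\|\phi\|_4^4\le3b^4$. Hence assumption (i) of Theorem~\ref{thm:attack} holds with $\lambda=2/k$, and $n\lambda\le2\gamma$.

The model contains $\mu$ and every distribution proportional to $e^{\tau\phi}\mu$. The functions $\tau\phi$ are uniformly bounded because $\Theta$ is bounded in $\ell_1$. Lemma~\ref{lem:expand}(b) gives assumption (ii), with a constant $\Lambda$ that depends only on $b$ and this $\ell_1$ bound.

Finally, $\kappa=\sum_jx_j\phi_j^2$. If $\kappa(z)<a$, the indices with $\phi_j(z)^2<2a$ carry more than half of the weight $x$. Markov's inequality gives
$\mu\{\kappa<a\}\le2\sup_j\mu\{\phi_j^2<2a\}$.
The loss of $M_n$ is eventually below $t^3$. Thus, provided also that $t\le1/\Lambda$,
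\[
\limsup_n\Adv(M_n,\mu)\ge1-2\sup_j\mu\{\phi_j^2<2a\}-\frac C{a^2}(t^{1/4}+2\gamma).
\]
Let $t\to0$, then $\gamma\to0$, and then $a\to0$.
\end{proof}

For H\"older models, the lower bound holds at every sample size.

\begin{theorem}\label{thm:holder}
Consider $\cP_{s,d,B}$, and let $\mu$ be the uniform distribution.
\begin{enumerate}
\item[(a)] If $s>d/2$, some lossless sequence of sanitizers has $\sup_D\Adv(M_n,D)\to0$.
\item[(b)] If $s\le d/2$, every sanitizer with loss at most $\delta$ has $\Adv(M,\mu)\ge1-C\delta^{1/12}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Piecewise polynomials give approximation rate $w_k=Ck^{-s/d}$, so (a) follows from Theorem~\ref{thm:defense}.

For (b), it suffices to consider small positive $\delta$. Set $t=\delta^{1/3}$ and $K=\lfloor c(\sqrt n/t)^{1/s}\rfloor$. Choose $\phi$ uniformly from the $2K^d$ orthonormal functions
\begin{equation}\label{eq:trig}
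\sqrt2\cos(2\pi\langle\omega,z\rangle),\quad
\sqrt2\sin(2\pi\langle\omega,z\rangle),\qquad \omega\in[K]^d .
\end{equation}
Then $\kappa\equiv1$, and we may take $\lambda=1/(2K^d)$. Since $s\le d/2$, we have $n\lambda\le Ct^2$. The H\"older norm of $t\phi/\sqrt n$ is at most $CtK^s/\sqrt n$, which is at most $B$ if $c$ is small. Apply Lemma~\ref{lem:expand}(b) and Theorem~\ref{thm:attack} with $a=1$.
\end{proof}

\subsection{The optimal advantage for smooth models}

We now allow more real records than synthetic ones and find the order of the optimal advantage.

\begin{theorem}\label{thm:rate}
For every $s,d,B$ there are $c,C,\delta_0>0$ with the following property. Let $1\le m\le N$, $0<\delta\le\delta_0$, and $k=(\sqrt m/\delta)^{d/s}$. Then
\[
c\,\frac{\min\{m,\sqrt{mk}\}}N
\ \le\ \inf_M\ \sup_{D\in\cP_{s,d,B}}\Adv(M,D)
\ \le\ C\,\frac{\min\{m,\sqrt{mk}\}}N ,
\]
where the infimum is over sanitizers $M:Z^N\to Z^m$ with loss at most $\delta$.
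\end{theorem}

The upper bound uses exact local moments, which avoid the logarithm in Theorem~\ref{thm:defense}.

\begin{algo}[Resampling with fixed local moments]\label{alg:moments}
Divide $[0,1]^d$ into $K^d$ cubes, with $K\ge2$. Let $V(z)$ have one block for each cube. The block of the cube containing $z$ lists all monomials of degree at most $\ell$, including $1$, after that cube is rescaled to $[0,1]^d$. The other blocks are zero.
\begin{enumerate}
\item Compute $T=\sum_{i=1}^mV(z_i)$ from the first $m$ records.
\item Output a sample from the conditional law of $m$ independent uniform points given that their statistic equals $T$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of the upper bound]
Publishing the first $m$ records has zero loss and advantage at most $m/N$. It remains to obtain $C\sqrt{mk}/N$.

Run Algorithm~\ref{alg:moments} with $K=\lceil C_1k^{1/d}\rceil$. If the log-density of $Q$ is a polynomial of degree at most $\ell$ on each cube, the density of $Q^m$ is a function of $T$. The algorithm therefore preserves $Q^m$ exactly. As in the proof of Theorem~\ref{thm:defense}, every $D$ in the model has such a $Q$ with $\TV(D^m,Q^m)\le C\sqrt m\,K^{-s}$. For large $C_1$, the loss is at most $\delta$.

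Let $T'=\sum_{i=2}^mV(z_i)$. By convexity of total variation, the advantage is at most
\begin{equation}\label{eq:shift}
\frac mN\sup_{z,z'}\TV\bigl(T'+V(z),\,T'+V(z')\bigr).
\end{equation}
Fix $z,z'$ and two distinct cubes whose union contains them. Let $W_j$ be the sum of $V$ over $j$ independent uniform points in this union. We claim that
\begin{equation}\label{eq:walk}
\TV\bigl(W_j+V(z),\,W_j+V(z')\bigr)\le C/\sqrt{1+j}.
\end{equation}

Let $r$ be the number of nonconstant monomials. No nontrivial combination of them is constant, so the directional derivatives of their vector, at interior points, span $\mathbb R^r$. The map that sums these vectors over $r$ points is therefore a submersion somewhere. Hence the sum over $r$ uniform points dominates a positive multiple of Lebesgue measure on a ball. By convolution, for some fixed $r_1$ the sum over $r_1$ points does so on a ball of radius $2\sqrt r$. If $r=0$, take $r_1=0$ and ignore these coordinates.

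Put $j_0=2r_1+1$. With probability $2^{-j_0}$, the first $r_1$ points fall in the first cube, the next $r_1$ in the second, and the last in the cube not containing $z$. In that case $W_{j_0}+V(z)$ has counts $(r_1+1,r_1+1)$. Each monomial vector has norm at most $\sqrt r$. The law of the remaining coordinates therefore dominates a fixed multiple of Lebesgue measure on a fixed product of two balls of radius $\sqrt r$. The same holds for $z'$. Thus the laws of $W_{j_0}+V(z)$ and $W_{j_0}+V(z')$ have a common component of mass $p_0>0$, depending only on $d$ and $\ell$.

We finish the claim with Mineka's coupling argument~\cite{Lindvall}. Set $\Delta=V(z)-V(z')$. The law of $W_{j_0}$ dominates a measure of mass $p_0$ and also its translate by $-\Delta$, so it dominates their average. With probability $p_0$, we can therefore generate $W_{j_0}$ as a random vector minus $\Delta$ times an independent fair bit. Split $W_j$ into $\lfloor j/j_0\rfloor$ groups and a remainder, and condition on everything except these bits. If there are $h$ bits, shifting their sum by one changes its law by at most $C/\sqrt{1+h}$. For a binomial variable we have
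\begin{equation}\label{eq:binom}
\E\bigl(1+\mathrm{Bin}(u,p)\bigr)^{-1/2}\le((u+1)p)^{-1/2}.
\end{equation}
Averaging over $h\sim\mathrm{Bin}(\lfloor j/j_0\rfloor,p_0)$ proves \eqref{eq:walk}.

The density of $D$ is at least $e^{-2B}$. We can thus generate each record so that, with probability $p=2e^{-2B}K^{-d}$, it is uniform on the two cubes. Condition on which records are generated this way and on all the other records. By \eqref{eq:walk} and \eqref{eq:binom}, the supremum in \eqref{eq:shift} is at most $C/\sqrt{mp}\le C\sqrt{k/m}$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix a smooth nonzero function $\psi$, compactly supported in the open unit cube, with $|\psi|\le1$ and $\int\psi=0$. Put
\[
\beta=\int\psi^2,\qquad t=\frac{80\delta}\beta,\qquad
\alpha=\frac t{\sqrt m},\qquad K=\lfloor(c_1/\alpha)^{1/s}\rfloor .
\]
Let $\psi_j$ be $\psi$ rescaled to the $j$th of $K^d$ cubes, keeping its height. For $\theta\in[-1,1]^{K^d}$, define the density
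\[
D_\theta=1+\alpha\sum_j\theta_j\psi_j .
\]
Its logarithm has H\"older norm at most $C\alpha K^s$. Choose $c_1$ and then $\delta_0$ small enough that $K\ge1$, $\alpha\le1/2$, $t\le\beta/20$, and every $D_\theta$ lies in the model. Then $K^d$ is within constant factors of $k$. Set $q=\min\{m,K^d\}$.

Draw $\theta$ uniformly, and let $\epsilon_j=\sign\theta_j$. For a dataset of $m$ records, define
\[
X_j=\sum_i\psi_j(z_i),\qquad \xi_j=\sign X_j\in\{-1,0,1\},\qquad
U=q^{-1/2}\sum_j\epsilon_j\xi_j .
\]
At most $q$ of the $\xi_j$ are nonzero.

\emph{Synthetic data correlates with $\theta$.} For any fixed dataset,
\[
\E_\theta[\theta_jX_j\sin U]
=\tfrac12|X_j|\sin(q^{-1/2})\prod_{l\ne j}\cos(\xi_lq^{-1/2})
\ge\frac{|X_j|}{5\sqrt q}.
\]
Here we used $\sin x\ge0.8x$ on $[0,1]$ and $\cos(q^{-1/2})^q\ge1/2$.

Under the uniform distribution, $\E X_j^2=v:=m\beta/K^d$ and $\E X_j^4\le v+3v^2$. H\"older's inequality gives $\E|X_j|\ge v/\sqrt{1+3v}$, and so $\sum_j\E|X_j|\ge\beta\sqrt{mq}/2$. Also $\E_\theta\sin U=0$ for each fixed dataset. Expanding the density of $D_\theta^m$ by Lemma~\ref{lem:expand}(a), we find that data from $D_\theta^m$ satisfies
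\[
\E\sin U\ge\frac{\beta t}{10}-t^2\ge\frac{\beta t}{20}.
\]
From now on, compute $\xi$ and $U$ from $M(S)$, with $S\sim D_\theta^N$. This changes the expectation by at most $2\delta$, so
\begin{equation}\label{eq:sin}
\E\sin U\ge\beta t/40 .
\end{equation}

\emph{The correlation yields an attack.} Let $\epsilon_j'$ be fresh uniform signs, and put
\[
w_j=\sin(\xi_jq^{-1/2})\,
\cos\Bigl(q^{-1/2}\Bigl[\sum_{l<j}\epsilon_l\xi_l+\sum_{l>j}\epsilon'_l\xi_l\Bigr]\Bigr).
\]
If every $\epsilon_j$ in $U$ is replaced by $\epsilon_j'$, the sine has mean zero. Restoring the signs one at a time and using the addition formula gives
$\E\sin U=\sum_j\E[\epsilon_jw_j]$.

The variable $w_j$ depends on $\theta_j$ only through the data. For a smooth function $F$, integration by parts gives
$\E[\epsilon_jF(\theta_j)]=\E[(1-|\theta_j|)F'(\theta_j)]$.
Apply this to $F(\theta_j)=\E[w_j\mid\theta_j]$, and differentiate the density of $S$. We obtain
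\[
\E\sin U=\alpha\sum_{i=1}^N\E\,h(z_i),
\qquad
h(z)=\sum_j(1-|\theta_j|)\,w_j\,\frac{\psi_j(z)}{D_\theta(z)} .
\]
The adversary can compute $h$ from $M(S)$, $D_\theta$, and its own coins. The supports of the $\psi_j$ are disjoint, so $|h|\le2/\sqrt q$. On an independent record from $D_\theta$, the function $h$ has mean zero.

Let the adversary accept with probability $1/2+\sqrt q\,h(z)/4$. By \eqref{eq:sin}, its advantage, averaged over $\theta$, is at least
\[
\frac{\sqrt q}{4N\alpha}\cdot\frac{\beta t}{40}=\frac{\beta\sqrt{mq}}{160N}.
\]
Some $\theta$ attains at least this average.
\end{proof}

For $m=N=n$ and a fixed small $\delta$, the optimal advantage is therefore of order $\min\{1,n^{d/(4s)-1/2}\}$.

\subsection{The role of overfitting}

Fitting $k$ fixed parameters classically produces a gap of order $k/n$ between training and test log-loss. The usual balance between this gap and the approximation error is
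\[
E_n=\min_k\ \bigl(k/n+r_k^2\bigr).
\]
\emph{The condition of Theorem~\ref{thm:solid}(a) is equivalent to $E_n=o(n^{-1/2})$.} Indeed, if $r_k^2\le\gamma^2/k$ eventually, then $k=\lceil\gamma\sqrt n\rceil$ gives $E_n\le2\gamma/\sqrt n+1/n$. Conversely, suppose that $E_n\le\gamma/\sqrt n$ eventually. For $n=\lfloor k^2/\gamma^2\rfloor$, the minimizer is at most $k$, so $r_k^2\le(1+o(1))\gamma^2/k$.

Vanishing overfitting is therefore not enough for lossless protection. It also matters that the parameters are fixed before the data is seen. Take $p>0$ and a flat system, and let $\Theta$ contain the vectors that have at most one nonzero coordinate and satisfy $|\theta_j|\le(\log(j+2))^{-p}$. This model has Hellinger metric entropy $O(\varepsilon^{-1/p})$ at scale $\varepsilon$. The standard entropy bound~\cite{YB} gives an estimator with squared Hellinger risk $O(n^{-2p/(2p+1)})$, whose exponent approaches the parametric one as $p$ grows. Yet $r_k=(\log(k+3))^{-p}$, so the model falls under Theorem~\ref{thm:solid}(b).

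\section{Attribute Inference Attacks}\label{sect:attribute}

Let a record be $z=(v,y)$, with features $v\in[0,1]^d$ and a sensitive attribute $y\in\{-1,1\}$. In the model $\mathcal R_{s,d,B}$, the distribution of $v$ is arbitrary and unknown, and
\[
\Pr[y\mid v]\propto e^{yf(v)}\qquad\text{for some }f\in\cF_{s,d,B}.
\]
We use the alternative attribute advantage of~\cite[Definition 6]{YGFJ}.

\begin{definition}[Attribute advantage]
The adversary receives $M(S)$, $D$, and the features of a uniformly chosen training record, and it guesses that record's attribute. The \emph{attribute advantage} $\AdvA(M,D)$ is the highest achievable success probability minus $\E_v\max_y\Pr_D[y\mid v]$.
\end{definition}

For a binary attribute, the advantage is at most $1/2$.

\begin{theorem}\label{thm:attribute}
Consider $\mathcal R_{s,d,B}$, and let $\mu$ be uniform on $[0,1]^d\times\{-1,1\}$.
\begin{enumerate}
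\item[(a)] If $s>d/2$, some lossless sequence of sanitizers has $\sup_D\AdvA(M_n,D)\to0$.
\item[(b)] If $s\le d/2$, every sanitizer with loss at most $\delta$ has $\AdvA(M,\mu)\ge\frac12-C\delta^{1/12}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), condition on $v_1,\dots,v_n$. Let $\mu_i$ be uniform on $\{(v_i,-1),(v_i,1)\}$, and apply Algorithm~\ref{alg:noisy} to the functions $(v,y)\mapsto yf(v)$. This keeps the features and resamples the attributes. Piecewise polynomial approximation holds in the supremum norm, so the approximation rate is $Ck^{-s/d}$ for every choice of the features. Both bounds of Theorem~\ref{thm:defense} therefore tend to zero uniformly in the features.

Averaging \eqref{eq:loss} over the features shows that the sequence is lossless. If $y_i$ were replaced by a conditionally independent copy, no adversary could guess it with probability above $\max_y\Pr[y\mid v_i]$. Hence \eqref{eq:leak} bounds the attribute advantage.

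For (b), repeat the proof of Theorem~\ref{thm:holder}(b) with $\phi(v,y)=y\phi_0(v)$, where $\phi_0$ is drawn from \eqref{eq:trig}. The perturbed densities are $1+y\tanh(t\phi_0(v)/\sqrt n)$, and assumption (ii) follows from $|\tanh x-x|\le x^2$. Adversary~\ref{adv:corr}, with $a=1$, therefore gives a member a positive score with probability at least $1-C\delta^{1/12}$. The score changes sign when $y$ does. Guessing the value of $y$ with positive score succeeds with at least this probability, while the population baseline is $1/2$.
\end{proof}

The attack in (b) succeeds on non-members with probability exactly $1/2$. Part (b) therefore also holds for the main definition of attribute advantage in~\cite[Definition 5]{YGFJ}.

\section{Connection between membership and attribute inference}

We always have $\AdvA(M,D)\le\Adv(M,D)$. To see this, use the reduction of Yeom et al.: accept a record when its attribute is guessed correctly. On non-members, this happens with probability at most the population baseline.

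The converse fails even for leakage that no lossless sanitizer can avoid.

\begin{theorem}\label{thm:separation}
Let $s>d/2$. Every lossless sequence of sanitizers for $\mathcal R_{s,d,B}$ has $\Adv(M_n,\mu)\to1$, while some lossless sequence has $\sup_D\AdvA(M_n,D)\to0$.
\end{theorem}

\begin{proof}
The second assertion is Theorem~\ref{thm:attribute}(a). For the first, draw $\phi$ from \eqref{eq:trig} as a function of $v$ alone. The feature distribution is unrestricted, so for $t\le1/2$ the model contains the density $1+t\phi(v)/\sqrt n$ for every $K$. Apply Theorem~\ref{thm:attack} with $a=1$, and let $K\to\infty$. Once the loss is below $t^3$, the advantage is at least $1-Ct^{1/4}$. Since $t$ can be arbitrarily small, the advantage tends to one.
\end{proof}

\section{Related Work}

\subsection{Privacy and statistical summaries}

Sankararaman et al.~\cite{SOJH} identified the $\sqrt{k/n}$ scale of membership inference from $k$ exact means. Fingerprinting and tracing attacks~\cite{BUV,DSSUV} extend such conclusions to approximate statistics, and the score attack~\cite{CWZ} extends them to general estimation problems. Our correlation attack, and the integration by parts in Theorem~\ref{thm:rate}, build on these ideas. Our accuracy hypothesis concerns only the marginal law of the synthetic data. We derive from it that the realized empirical sums must be preserved, and then that almost all members can be recognized.

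\subsection{Synthetic data}

Rubin~\cite{Rubin} proposed synthetic data as a means of disclosure control. Burridge~\cite{Burridge} generates data that preserves sufficient statistics, and Awan and Cai~\cite{AC} preserve efficient estimators in parametric models. Barber and Janson~\cite{BJ} resample conditionally on a noisy, approximately sufficient statistic in order to test goodness of fit. Our two sanitizers use this resampling principle. The contribution here is to determine when it hides membership in the infinite-dimensional models above, and to show that no other method succeeds beyond that point.

Differentially private sampling was studied by Raskhodnikova et al.~\cite{RSSS}. Afzali et al.~\cite{Afzali} recently constructed a private sampler of $m$ records for every learnable class. Their privacy guarantee is stronger than ours, but their construction uses enough real data to estimate the distribution to total variation error of order $1/m$. Our threshold results use exactly $m$ real records.

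Stadler et al.~\cite{SOT} and Kulynych et al.~\cite{KSRT} discuss the conflict between privacy and the general usefulness of synthetic data. Our results locate that conflict precisely in the models considered. Sample amplification~\cite{AGHSV} measures accuracy in the same way as we do, but it permits the output to contain the original records.

The threshold $s=1/2$ in one dimension also appears in the asymptotic equivalence of density estimation with Gaussian white noise. Nussbaum~\cite{Nussbaum} proved equivalence above it, and Brown and Zhang~\cite{BZ} proved failure at it. Those results compare two different experiments and do not address whether the individual observations can be hidden. Our proofs do not rely on them.

\subsection{Privacy and machine learning}

Shokri et al.~\cite{Shokri} demonstrated membership inference against trained models. Song et al.~\cite{SRS} and Yeom et al.~\cite{YGFJ} studied training algorithms that leak deliberately. Later work found particular tasks in which accurate learners must memorize or expose their training data, including prediction problems~\cite{BBFST} and stochastic convex optimization~\cite{ADHLR,VHADLR}. We instead fix a statistical model and ask whether all algorithms on that model can be protected simultaneously.

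\section{Conclusion and Future Directions}

For H\"older models, and for $\ell_1$-bounded solid orthosymmetric models in flat systems, we determined when membership leakage can be removed from every algorithm at no asymptotic statistical cost. On one side of the threshold, a single preprocessing step defeats all membership adversaries, including those who collude with the learner. On the other side, every lossless preprocessing step permits advantage approaching one, at least along a subsequence. The same smoothness threshold governs a binary attribute with H\"older log-odds.

The main remaining question concerns arbitrary models. Theorem~\ref{thm:defense} uses global linear approximation, while Theorem~\ref{thm:attack} uses perturbations near a single distribution. These need not agree, because a sanitizer might first locate the distribution roughly and then choose which statistics to preserve. It would also be useful to know when lossless sanitizers can be made computationally efficient, and how the threshold changes when average-case advantage is replaced by differential privacy.

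\end{document}
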